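\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\htwo}{{\mathcal{H}_2}}
\newcommand{\hinf}{{\mathcal{H}_\infty}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of the stability margin and the $\hinf$ norm\\
of an edge modification in a stable positive network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a result of Lindmark and Altafini on stable discrete-time
networks with non-negative weights. When one weight is changed and remains
non-negative, their result decides whether stability is kept and, if it is,
gives the exact $\hinf$ norm of the change in the transfer function. We prove
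both statements in full from one matrix identity and the geometric series, with
no theorem on positive systems and no distinction between raising and lowering
the weight. The same identity yields their $\htwo$ lower bound when the weight
is raised. When it is lowered that bound can fail, and we prove a substitute.
For edge additions in connected undirected consensus networks whose Laplacian
eigenvalues stay below one, we shorten their coherence formula and give an
$\hinf$ bound which is exact when every node is both an input and an output.
An example shows that their own $\hinf$ bound for such networks can fail for
other input and output sets.
\end{abstract}

\noindent\emph{Key words:} Edge modifications, Positive systems, Stability
margin, System norms, Resolvent identity, Consensus networks.

\section{Introduction}

A designer who may add, remove or re-weight a link in a dynamical network needs
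to know whether the network will stay stable, and how much its input-output
behavior will change. A network with $n$ nodes offers about $n^2$ candidate
links, so the answers are most useful when they involve the unmodified network
only.

For networks with non-negative weights, both questions are tied to static
gains. The stability radii of positive systems were expressed through such
gains by Hinrichsen and Son \cite{HS,SH}, and the $\hinf$ norm of a stable
positive system is attained at zero frequency \cite{Ra,TL}. For weights of
arbitrary sign, Chanekar and Cort\'es \cite{CC} give Gramian bounds and a
sufficient condition for stability after a single edge is modified. For
consensus networks the usual performance measure is the coherence \cite{BJMP},
and edges that improve it can be selected by means of rank-one updates
\cite{SM,SSLD}.

Our starting point is the work of Lindmark and Altafini
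\cite{LA}.\footnote{All references to \cite{LA}, including the two
counterexamples, concern the preprint of July 2020. We have not compared it with
its conference or journal versions.} Its main result, by which we mean its
Theorems~1 and~2 together, gives the exact stability margin of an edge in a
stable positive network and the exact $\hinf$ norm of the \emph{delta system},
the difference between the modified and the original transfer function. The
proof, which is the simplest we know of in the literature, obtains the margin
from the inverse-positivity test for stability and the matrix inversion lemma.
For the norm, it rewrites a realization with $2n$ states as a feedback loop,
shows that the delta system or its negative is externally positive, applies the
static gain theorem, and computes a singular value decomposition.

In this paper these steps are replaced by a single identity. The idea is to keep
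the resolvent of the \emph{modified} network in the formulas until the last
line. The delta system is then a scalar times a column times a row, and the
column and the row are series with non-negative coefficients whatever the sign
of the modification. The ingredients are classical. The factorization is the
second resolvent identity, and its mirror image occurs as an intermediate step
in \cite[eq.~(11)]{LA}. Taking moduli in an eigenvector is a standard device of
Perron--Frobenius theory, and taking moduli in a power series is the usual
reason for the static gain theorem. Our contribution is to arrange these steps
so that nothing else is needed.

The method also covers the other theorems of \cite{LA}, but two of them cannot
be proved as stated there. The $\htwo$ bound of \cite[Theorem~3]{LA} can fail
when a weight is lowered, and the $\hinf$ bound of \cite[Theorem~4]{LA} can fail
when only some nodes are inputs and outputs. In each case we give a
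counterexample and a valid replacement. The main result is not affected.

Section~\ref{sec:prelim} fixes the setting. The main result is proved in
Section~\ref{sec:main}, and the $\htwo$ bounds follow it.
Section~\ref{sec:lap} treats Laplacian dynamics, and Section~\ref{sec:appl}
records two consequences.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Inequalities between real vectors or matrices are entrywise. We write $e_i$ for
the $i$-th unit vector, $\one$ for the all-ones vector, and $|a|$ for the
Euclidean norm of a real or complex row or column $a$. The spectral radius,
largest singular value and pseudoinverse of $X$ are $\rho(X)$, $\bar\sigma(X)$
and $X^\dagger$. By the Cauchy--Schwarz inequality and its equality case,
$\bar\sigma(ab^\top)=|a|\,|b|$ for any two columns $a,b$.

If $\rho(X)<1$ and $|z|\ge1$, then $(zI-X)^{-1}=\sum_{k\ge0}z^{-k-1}X^k$. If
moreover $X\ge0$, the triangle inequality gives
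\begin{equation}\label{eq:series}
 \bigl|\bigl((zI-X)^{-1}\bigr)_{ij}\bigr|
 \le\sum_{k\ge0}(X^k)_{ij}=\bigl((I-X)^{-1}\bigr)_{ij}.
\end{equation}

\subsection{Network model}

A network on the nodes $\cV=\{1,\dots,n\}$ evolves according to
\[
 x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),
\]
where $A_{ji}$ is the weight of the edge $i\to j$. The columns of $B$ are the
$e_i$ with $i$ in the input set $\cK\subseteq\cV$, and the rows of $C$ are the
$e_o^\top$ with $o$ in the output set $\cO\subseteq\cV$. The transfer function
is $C(zI-A)^{-1}B$, and the network is \emph{stable} if $\rho(A)<1$.

\subsection{System norms and centrality measures}

For a stable transfer function $G(z)=\sum_k g(k)z^{-k}$, set
\[
 \|G\|_\hinf=\max_{|z|=1}\bar\sigma(G(z)),\qquad
 \|G\|_\htwo^2=\sum_{k,o,i}g_{oi}(k)^2 .
\]
Following \cite{LA}, the walk energies and the two centralities of a stable
network are
\[
 \varepsilon_{i\to j}=\sum_{k\ge0}\bigl((A^k)_{ji}\bigr)^2,\qquad
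 q_j=\sum_{i\in\cK}\varepsilon_{i\to j},\qquad
 p_j=\sum_{o\in\cO}\varepsilon_{j\to o}.
\]

\section{Edge modifications in stable positive networks}\label{sec:stable}

Let $A\ge0$ and $\rho(A)<1$. Adding $w\ge-A_{ts}$ to the weight of the edge
$s\to t$ produces the matrix
\[
 \bar A=A+we_te_s^\top\ge0 .
\]
A bar will mark the quantities of the modified network. Put
\[
 R(z)=(zI-A)^{-1},\qquad M=R(1)=I+A+A^2+\cdots,\qquad m=M_{st}.
\]
The number $m$ is the total weight of the walks from $t$ to $s$. It is positive
if there is a path $t\to s$, and zero otherwise. The delta system is
$G^\delta(z)=C\bigl(\bar R(z)-R(z)\bigr)B$.

\subsection{The stability margin and the $\hinf$ norm}\label{sec:main}

\begin{theorem}[{\cite[Theorems 1 and 2]{LA}}]\label{thm:main}
Let $A\ge0$, $\rho(A)<1$ and $w\ge-A_{ts}$. The modified network is stable if
and only if $wm<1$. In that case, for all sets $\cK$ and $\cO$,
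\begin{equation}\label{eq:hinf}
 \|G^\delta\|_\hinf=\frac{|w|}{1-wm}\,
 \sqrt{\sum_{o\in\cO}M_{ot}^2}\;\sqrt{\sum_{i\in\cK}M_{si}^2}\,.
\end{equation}
\end{theorem}

\begin{proof}
By the definition of $\bar A$, for $|z|\ge1$,
\begin{equation}\label{eq:key}
 R(z)\,(zI-\bar A)=I-wR(z)e_te_s^\top .
\end{equation}

\emph{Sufficiency.} Let $wm<1$, and suppose that $\bar Ax=\lambda x$ with
$|\lambda|\ge1$. As $\bar A\ge0$, the vector $v$ with entries $v_i=|x_i|$
satisfies $v\le\bar Av$. Applying \eqref{eq:key} at $z=1$ to $v$, we get
\[
 v-wv_sMe_t=M(v-\bar Av)\le0 .
\]
Entry $s$ reads $(1-wm)v_s\le0$, so $v_s=0$. The inequality now says that
$v\le0$. Hence $x=0$, and $\rho(\bar A)<1$.

\emph{Necessity.} Let $\rho(\bar A)<1$. Multiply \eqref{eq:key} on the right by
$\bar R(z)$, and then take row $s$:
\begin{align}
 \bar R(z)-R(z)&=w\,R(z)e_t\,e_s^\top\bar R(z),\label{eq:res}\\
 e_s^\top R(z)&=\bigl(1-wR_{st}(z)\bigr)\,e_s^\top\bar R(z).\label{eq:row}
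\end{align}
In particular $M_{ss}=(1-wm)\bar M_{ss}$. Both $M_{ss}$ and $\bar M_{ss}$ are at
least $1$, so $wm<1$.

\emph{Norm.} By \eqref{eq:res},
\[
 \bar\sigma\bigl(G^\delta(z)\bigr)=|w|\;|CR(z)e_t|\;|e_s^\top\bar R(z)B| .
\]
By \eqref{eq:series} for $A$ and for $\bar A$, both vector norms attain their
maximum over $|z|=1$ at $z=1$. There \eqref{eq:row} gives
$e_s^\top\bar M=e_s^\top M/(1-wm)$, and \eqref{eq:hinf} follows.
\end{proof}

Thus every $w>0$ preserves stability if there is no path $t\to s$, and otherwise
exactly those below $1/m$ do. This is the form in which the margin is stated in
\cite{LA}.

\begin{remark}
The proof never refers to the sign of $w$, and the boundary value $wm=1$ needs no
separate treatment. Substituting \eqref{eq:row} into \eqref{eq:res} at every $z$
would give the feedback representation of \cite[Proposition~4]{LA}. For $w<0$,
its factor $(1-wR_{st}(z))^{-1}$ may have coefficients of both signs. This is
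why we maximize over $z$ first and substitute afterwards.
\end{remark}

\subsection{The $\htwo$ norm}

As in \cite{LA}, the estimate rests on dropping non-negative cross terms from a
square. Thanks to \eqref{eq:res}, no expansion of the feedback loop is required.

\begin{theorem}\label{thm:h2}
Let $A\ge0$, $\rho(A)<1$, $w\ge-A_{ts}$ and $wm<1$. Then
\begin{align}
 \|G^\delta\|_\htwo^2&\ge\frac{w^2p_tq_s}{1-w^2\varepsilon_{t\to s}}
 &&\text{if } w\ge0,\label{eq:h2plus}\\
 \|G^\delta\|_\htwo^2&\ge\frac{w^2p_tq_s}{(1-wm)^2}
 &&\text{if } w<0.\label{eq:h2minus}
\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:res}, the coefficient of $z^{-k-2}$ in the entry of $G^\delta$ from
node $i$ to node $o$ is
\begin{equation}\label{eq:conv}
 w\sum_{a+b=k}(A^a)_{ot}\,(\bar A^b)_{si}.
\end{equation}
Square, drop the cross terms, and sum over $k,o,i$. This gives
\begin{equation}\label{eq:half}
 \|G^\delta\|_\htwo^2\ge w^2p_t\,\bar q_s,
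\end{equation}
and it remains to bound the finite number
$\bar q_s=\|e_s^\top\bar RB\|_\htwo^2$ from below.

Let $w\ge0$. The system $e_s^\top\bar RB$ is the sum of $e_s^\top RB$ and the
delta system for $\cO=\{s\}$, and both have non-negative coefficients. Dropping
cross terms again and using \eqref{eq:half} for $\cO=\{s\}$, we find
$\bar q_s\ge q_s+w^2\varepsilon_{t\to s}\,\bar q_s$. Since
$w^2\varepsilon_{t\to s}\le(wm)^2<1$, this proves \eqref{eq:h2plus}.

Let $w<0$. By \eqref{eq:series}, $|1-wR_{st}(z)|\le1-wm$ on the unit circle.
Parseval's identity and \eqref{eq:row} give $q_s\le(1-wm)^2\,\bar q_s$, which
proves \eqref{eq:h2minus}.
\end{proof}

\begin{remark}
In \cite[Theorem~3]{LA}, inequality \eqref{eq:h2plus} is also stated for
$-A_{ts}\le w<0$, although the proof there assumes $w>0$. For negative $w$ it is
false in general. Take
\[
 A=\begin{bmatrix}0&1/2\\1/2&0\end{bmatrix},\quad s=1,\quad t=2,\quad
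 \cK=\{1\},\quad\cO=\{2\},\quad w=-\tfrac12 .
\]
The modified transfer function is zero, so
$\|G^\delta\|_\htwo^2=\varepsilon_{1\to2}=4/15=28/105$. On the other hand
$p_t=q_s=16/15$ and $\varepsilon_{t\to s}=4/15$, so the right-hand side of
\eqref{eq:h2plus} equals $32/105$.
\end{remark}

\section{Edge additions in networks with Laplacian dynamics}\label{sec:lap}

Let $L$ be the Laplacian of a connected undirected graph with positive weights,
and let $A=I-L$. Adding the weight $w>0$ between two nodes $s\ne t$ gives
$\bar L=L+wdd^\top$, where $d=e_s-e_t$. As in \cite{LA}, we assume that
$\rho(\bar L)<1$, which implies $\rho(L)<1$.

Let $J=\one\one^\top/n$. The symmetric matrix $A-J$ annihilates $\one$ and
coincides with $A$ on $\one^\perp$, where its eigenvalues
$\lambda_1,\dots,\lambda_{n-1}$ lie in $(0,1)$. The same holds for $\bar A-J$.
Put $S(z)=(zI-A+J)^{-1}$. The \emph{displacement system}, whose state is the
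deviation $(I-J)x$ from the average, has the transfer function $CS(z)(I-J)B$.
Its change under the edge addition is denoted by $G_\xi^\delta$.

The computation leading to \eqref{eq:res} and \eqref{eq:row} applies with
$-wdd^\top$ in place of $we_te_s^\top$. As $S$ and $\bar S$ are symmetric, it
gives, for $|z|\ge1$,
\begin{equation}\label{eq:lap}
 \bar S-S=-w\,(Sd)(\bar Sd)^\top,\qquad Sd=(1+w\,d^\top Sd)\,\bar Sd .
\end{equation}
The scalar $1+w\,d^\top Sd$ is non-zero because $Sd\ne0$. Since
$d\in\one^\perp$, we also have
\[
 J\bar Sd=0,\qquad S(1)d=L^\dagger d,\qquad S(-1)d=-(I+A)^{-1}d .
\]

\subsection{The $\hinf$ norm}

Let $r=d^\top L^\dagger d$ be the effective resistance between $s$ and $t$. The
number $|L^\dagger d|$ is known as their biharmonic distance; see \cite{YYZP}.

\begin{theorem}\label{thm:lap}
For a connected undirected network and an edge addition with $w>0$ and
$\rho(\bar L)<1$,
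\[
 \|G_\xi^\delta\|_\hinf\le\frac{w\,|L^\dagger d|^2}{1+wr}
\]
for all sets $\cK$ and $\cO$. Equality holds if $\cK=\cO=\cV$.
\end{theorem}

\begin{proof}
By \eqref{eq:lap}, $G_\xi^\delta=-w\,C(Sd)(\bar Sd)^\top B$. Hence
$\bar\sigma(G_\xi^\delta(z))\le w\,|S(z)d|\,|\bar S(z)d|$, with equality if
$\cK=\cO=\cV$. If $c_i$ are the coordinates of $d$ in an orthonormal eigenbasis
of $A$ on $\one^\perp$, then $|S(z)d|^2=\sum_ic_i^2/|z-\lambda_i|^2$. On the
unit circle every term is largest at $z=1$, and the same is true for $\bar S$.
Finally $S(1)d=L^\dagger d$ and, by \eqref{eq:lap},
$\bar S(1)d=L^\dagger d/(1+wr)$.
\end{proof}

\begin{remark}
With $N=L^\dagger+J=(L+J)^{-1}$, the bound of \cite[Theorem~4]{LA} reads
\begin{equation}\label{eq:old}
 \|G_\xi^\delta\|_\hinf\le\frac{w\,\bigl(|CNe_s|+|CNe_t|\bigr)
 \bigl(|e_s^\top NB|+|e_t^\top NB|\bigr)}{1+wr}.
\end{equation}
For $\cK=\cO=\cV$ it follows from Theorem~\ref{thm:lap}, because
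$L^\dagger d=Ne_s-Ne_t$. For other sets it can fail. Take the path on the nodes
$1,2,3,4$ with consecutive weights $\frac1{12},\frac16,\frac18$, and let $s=1$,
$t=3$, $w=\frac18$ and $\cK=\cO=\{2\}$. All weighted degrees remain at most
$\frac5{12}$, so $\rho(\bar L)\le\frac56$. The vector $x=(0,3,0,-2)^\top$ solves
$(L+J)x=e_2$. Thus $N_{12}=N_{32}=0$, and the right-hand side of \eqref{eq:old}
vanishes. However, \eqref{eq:lap} gives
\[
 G_\xi^\delta=-\frac{w\,(e_2^\top Sd)^2}{1+w\,d^\top Sd},\qquad
 e_2^\top S(z)d=\Bigl(\frac1{12}-\frac16\Bigr)z^{-2}+O(z^{-3}),
\]
so the left-hand side is positive.
\end{remark}

\subsection{The change in coherence}

The coherence $\cC$ is the squared $\htwo$ norm of the displacement system with
$B=C=I$. Its impulse response consists of the symmetric matrices
$(A-J)^k(I-J)$, $k\ge0$, with eigenvalues
$\lambda_1^k,\dots,\lambda_{n-1}^k$ and $0$. This gives the formula of
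\cite[Theorem~5]{LA},
\[
 \cC=\sum_{i=1}^{n-1}\frac1{1-\lambda_i^2}=\Tr\,(I-A^2)^\dagger .
\]
Partial fractions reduce the change in $\cC$ to two separate rank-one updates,
each of the kind used for continuous time in \cite{SSLD}.

\begin{theorem}\label{thm:coh}
For a connected undirected network and an edge addition with $w>0$ and
$\rho(\bar L)<1$, put $P=(I+A)^{-1}$, $Q=L^\dagger$,
$\alpha_1=1/w-d^\top Pd$ and $\alpha_2=-1/w-d^\top Qd$. Then
\begin{equation}\label{eq:coh}
 \bar\cC-\cC=\frac{|Pd|^2}{2\alpha_1}+\frac{|Qd|^2}{2\alpha_2}.
\end{equation}
\end{theorem}

\begin{proof}
From $\frac2{1-\lambda^2}=\frac1{1-\lambda}+\frac1{1+\lambda}$ we get
$2\cC+2=\Tr S(1)-\Tr S(-1)$, where the constant accounts for the zero eigenvalue
of $A-J$. The same holds with bars. By \eqref{eq:lap}, at $z=\pm1$,
\[
 \Tr(\bar S-S)=-\frac{|Sd|^2}{1/w+d^\top Sd}.
\]
This equals $|Qd|^2/\alpha_2$ at $z=1$ and $-|Pd|^2/\alpha_1$ at $z=-1$.
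\end{proof}

\begin{remark}
With $c=d^\top PQd=d^\top(I-A^2)^\dagger d$, the expression in
\cite[Theorem~6]{LA} is
\[
 \frac{c^2}{\alpha_1\alpha_2}+\frac{d^\top PQPd}{\alpha_1}
 +\frac{d^\top QPQd}{\alpha_2}.
\]
It agrees with \eqref{eq:coh}. Indeed, $P$ and $Q$ commute and $2PQ=P+Q$ on
$\one^\perp$. Therefore $2d^\top PQPd=|Pd|^2+c$, $2d^\top QPQd=|Qd|^2+c$ and
$\alpha_1+\alpha_2=-2c$, and the terms containing $c$ cancel.
\end{remark}

\section{Applications}\label{sec:appl}

We return to the stable positive networks of Section~\ref{sec:stable}, and to
the two uses of the results proposed in \cite{LA}.

\subsection{Degree of controllability}

If $W$ is the controllability Gramian, then $\Tr(CWC^\top)=\|CRB\|_\htwo^2$.
Under the assumptions of Theorem~\ref{thm:h2}, formula \eqref{eq:conv} shows
that every non-zero coefficient of $G^\delta$ has the sign of $w$. Since
$|a^2-b^2|\ge(a-b)^2$ for $a,b\ge0$, the trace moves in the direction of $w$ by
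at least $\|G^\delta\|_\htwo^2$. For $w>0$, inequality \eqref{eq:h2plus}
recovers the guaranteed increase found in \cite{LA}. For $w<0$, inequality
\eqref{eq:h2minus} gives a guaranteed decrease.

\subsection{Fragility}

By Theorem~\ref{thm:main}, the smallest increase of a single weight between
distinct nodes that destroys stability is $1/\max_{s\ne t}M_{st}$, with the
convention $1/0=\infty$. Lowering a weight to any non-negative value preserves
stability.

\section{Conclusions}

In a stable network whose weights remain non-negative, the stability margin of
an edge and the $\hinf$ norm of its modification both follow from
\eqref{eq:key}. Applying this identity to the moduli of an eigenvector shows
that the margin is sufficient. Multiplying it by the modified resolvent shows
that the margin is necessary, and gives the norm. The same factorization yields
$\htwo$ bounds for both signs of the modification, as well as the results on
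consensus networks. For the latter, the $\hinf$ norm has been computed exactly
only when all nodes are inputs and outputs. For other sets,
Theorem~\ref{thm:lap} provides an upper bound.

\end{document}
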